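# Preview in the Exact Inversion of Piecewise Affine Systems with Output-Based Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse of a single-input-single-output (SISO) linear system looks ahead in the reference by the relative degree, which is at most the state dimension $n$. This article asks how far the inverse of a piecewise affine (PWA) system must look. The systems treated are square and strictly proper, with time-invariant components, a common output function, and switching determined by the output. If such a system is invertible, it has an explicit inverse with preview at most $2^n-1$, whatever the number of locations. The base 2 is optimal: with four locations, a SISO system can require preview $2^{n-o(n)}$ even though all its components are the same pure delay. Deciding invertibility is coNEXP-complete. In contrast, it is undecidable whether the global dynamical relative degree, on which existing PWA inverse formulas rest, is finite. This remains true for invertible SISO systems with ten states and preview at most four.

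## I. Introduction

This article determines the worst-case growth rate of the preview needed to invert a PWA system with output-based switching. The present section explains how the question arises, reviews earlier work, and lists the contributions.

An exact inverse computes the present input from the present state and some future values of the reference. Its *preview* is the number of steps it looks ahead. Preview determines how early a feedforward controller must be told what to do.

Spiegel, Strijbosch, de Rozario, Oomen, and Barton [1] base PWA inversion on the *global dynamical relative degree* $\mu_g$. This is the first lag at which the input enters the output under every switching sequence. For $\mu_g\le2$ they obtain explicit inverses with preview $\mu_g$, assuming output-based switching when $\mu_g=2$. For larger $\mu_g$, their formula for $u_k$ contains the future inputs $u_{k+1},\dots,u_{k+\mu_g-1}$ and remains implicit.

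Eliminating those inputs costs further preview. For example, let $\chi_k=1$ if $y_k>0$ and $\chi_k=0$ otherwise, and consider

$$y_{k+3}=u_k+s_ku_{k+1},\qquad s_k=\chi_{k+1}(1-\chi_{k+2}).$$

Here $\mu_g=3$. Since $s_ks_{k+1}=0$, the inverse is $u_k=y_{k+3}-s_ky_{k+4}$, which has preview 4. How long can such an elimination last, and can one tell whether it succeeds?

For linear time-invariant systems, Sain and Massey [2] give a rank test for each delay and show that delays beyond $n$ need not be tried. Rank tests for a prescribed delay are also known for switched linear systems [3], [4]. To the author's knowledge, no counterpart of the stopping bound has been given. Related properties that quantify over all switching sequences are decidable [5], [6], by arguments that do not yield a singly exponential horizon. Recent work on inversion treats sparse inputs [7], periodic coefficients [8], and causal nonlinear inverses [9].

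For the system class of Section II, this article contributes

- **(C1)** a necessary and sufficient condition for invertibility, with an explicit inverse of preview at most $2^n-1$;
- **(C2)** SISO systems with four locations that need preview $2^{n-o(n)}$;
- **(C3)** a proof that invertibility is coNEXP-complete; and
- **(C4)** a proof that finiteness of $\mu_g$ is undecidable, even among invertible systems.

Section II gives the definitions. Section III proves (C1) by following a subspace of unresolved states in an exterior power. Section IV proves (C2), using a comparison device from the theory of two-way automata [10], [11]. Section V proves (C3) and (C4), and Section VI concludes.

## II. System Definition

**Definition 1 (Output-Switched PWA System).** The systems considered are

$$x_{k+1}=A_{q_k}x_k+B_{q_k}u_k+F_{q_k},\qquad y_k=Cx_k+G,\qquad q_k=\sigma(y_k),\tag{1}$$

where $k\ge0$, $x_k\in\mathbb R^n$, and $u_k,y_k\in\mathbb R^p$. The map $\sigma$ takes values in a set of $m$ locations. Each cell $\sigma^{-1}(q)$ is a nonempty finite union of polyhedra, not necessarily closed.

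The common output function and the output-based switching are assumptions (A5) and (A6) of [1]. Continuity across cells is not required. In all constructions below, $p=1$, $F_q=0$, $G=0$, and the cells are any $m$ intervals with nonempty interior that partition $\mathbb R$.

A *word* is a sequence of locations, and $|w|$ is the length of $w$. Along a prescribed word, the coefficient of $u_j$ in $y_k$, $k>j$, is

$$f(q_j\cdots q_{k-1})=CA_{q_{k-1}}\cdots A_{q_{j+1}}B_{q_j}.$$

**Definition 2 (Relative Degrees [1]).** Let $p=1$. The relative degree $\mu_q$ of component $q$ is the least $t$ with $f(q^t)\neq0$. If all $\mu_q$ agree, their value is written $\mu_c$. The global dynamical relative degree $\mu_g$ is the least $t$ such that $f(w)\ne0$ for every word of length $t$. Each is infinite if no such $t$ exists.

**Definition 3 (Invertibility and Preview).** System (1) is *invertible* if every sequence in $\mathbb R^p$ is the output of some trajectory, and the initial state and output sequence together determine the input sequence. Its *preview* is the least $d$ such that $x_0,y_0,\dots,y_d$ determine $u_0$.

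In an invertible system every word occurs along some trajectory. It then makes no difference whether Definition 2 ranges over all words or only over those that occur.

The following *freezing principle* is used throughout. Given $x_0$ and a finite or infinite reference $r$, an input produces $r$ in (1) if and only if it produces $r$ when the locations are prescribed to be $\sigma(r_k)$. This follows by induction on $k$, since $y_k=r_k$ forces $q_k=\sigma(r_k)$.

## III. Exact Inversion at Any Relative Degree

### A. A Rank Condition

Differences between trajectories with the same initial state and locations obey

$$\xi_{k+1}=A_{q_k}\xi_k+B_{q_k}v_k,\qquad \xi_0=0.$$

For $w=q_0\cdots q_{t-1}$, let $T_w$ be the square matrix that maps $(v_0,\dots,v_{t-1})$ to $(C\xi_0,\dots,C\xi_{t-1})$. Inputs in $\ker T_w$ are called *silent* along $w$. An infinite input is silent along an infinite word if all its prefixes are. Put $\nu(w)=\dim\ker T_w$, with value 0 for the empty word.

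Appending a location adds $p$ unknowns and $p$ equations, so

$$\nu(wq)\ge\nu(w).\tag{2}$$

The silent inputs along $qw$ with $v_0=0$ form the space $\{0\}\times\ker T_w$. Hence the rank condition

$$R(d):\qquad \nu(qw)=\nu(w)\quad\text{for all } q \text{ and all } w \text{ with } |w|=d$$

says that every silent input of length $d+1$ has $v_0=0$. In particular, $R(d)$ implies $R(d+1)$. This is the switched form of the test in [2].

**Lemma 1 (Characterization of Invertibility).** *For system (1), the following are equivalent:*

*(a) the system is invertible;*

*(b) no infinite word has a nonzero silent input;*

*(c) $R(d)$ holds for some $d$.*

*In that case the preview is the least $d$ in (c). Moreover, $\nu$ has a maximum $\nu^*$, attained on every word of length at least $d$, and every reference can be tracked from time $d$ onward from every initial state.*

*Proof.* (a)⇒(b). Given an infinite word, choose a reference with these locations and a trajectory that produces it. By freezing, adding a silent input leaves the output unchanged. The silent input must therefore be zero.

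(b)⇒(c). Suppose that every $R(d)$ fails. The words having a silent input with $v_0\neq0$ then form an infinite set closed under nonempty prefixes. König's lemma gives an infinite word all of whose nonempty prefixes lie in this set.

Fix $k$, and restrict the silent inputs of length $t\ge k$ along this word to their first $k$ entries. The resulting subspaces decrease with $t$, so they stabilize at a space $V_k$. Restriction maps $V_{k+1}$ onto $V_k$, and $V_1\ne0$. Successive extension gives a nonzero infinite silent input.

(c)⇒(a). If $|w|\ge d$ and $w'$ is any word, then $\nu(w)=\nu(w'w)\ge\nu(w')$ by $R(d)$ and (2). Thus $\nu(w)=\nu^*$.

Two trajectories with the same $x_0,y_0,\dots,y_d$ have the same locations up to time $d$. Their input difference is silent, so they have the same $u_0$, and hence the same $x_1$. Iteration proves uniqueness.

For existence, fix $x_0$. Let $r_0,\dots,r_{d-1}$ be the first outputs of any trajectory from $x_0$, and let $r_d,r_{d+1},\dots$ be arbitrary. Put $w_t=\sigma(r_0)\cdots\sigma(r_{t-1})$. By freezing, the requirements $y_k=r_k$ for $k<t$ form a linear system with matrix $T_{w_t}$.

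This system is solvable for $t=d$. Afterward the nullity is constant, so each step adds $p$ rows and raises the rank by $p$. It is therefore solvable for every $t$. By $R(d)$, all solutions with $t>k+d$ share the entries $u_0,\dots,u_k$. These entries define an infinite input that produces $r$. The part of this trajectory starting at time $d$ has an arbitrarily prescribed output, which proves (a).

Finally, suppose that the system is invertible and $R(d')$ fails. Realize an offending word by a trajectory and add a silent input with $v_0\ne0$. This changes $u_0$ but not $x_0,y_0,\dots,y_{d'}$, so the preview exceeds $d'$. ∎

### B. The Preview Bound

**Theorem 1 (Preview of an Invertible System).** *If system (1) is invertible, then $\nu^*\le n$, and its preview satisfies*

$$d\le\sum_{\rho=0}^{\nu^*-1}\binom n\rho\le2^n-1.\tag{3}$$

*Consequently, (1) is invertible if and only if $R(2^n-1)$ holds.*

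*Proof.* The final-state map $v\mapsto\xi_{|w|}$ is injective on $\ker T_w$. Indeed, an input in its kernel can be extended by zeros to an infinite silent input, which vanishes by Lemma 1. Its image $U_w\subseteq\mathbb R^n$ therefore has dimension $\nu(w)$, and $\nu^*\le n$. The definitions also give

$$U_{wq}=A_q(U_w\cap\ker C)+\operatorname{im}B_q,\qquad \nu(wq)=\dim(U_w\cap\ker C)+p.\tag{4}$$

Fix $\rho<\nu^*$. Let $\iota:\bigwedge^\rho\mathbb R^n\to\bigwedge^{\rho-p}\mathbb R^n$ be successive contraction with the $p$ rows of $C$, and let $b_q$ be the exterior product of the columns of $B_q$. Define a linear map of $\bigwedge^\rho\mathbb R^n$ by

$$\Lambda_q\omega=\Big(\big({\textstyle\bigwedge^{\rho-p}}A_q\big)\,\iota\omega\Big)\wedge b_q,$$

with $\Lambda_q=0$ if $\rho<p$.

Suppose that $\nu(w)=\rho$, and let $\omega$ be the exterior product of a basis of $U_w$. There are two cases.

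- If $CU_w\neq\mathbb R^p$, the rows of $C$ are dependent on $U_w$. Then $\Lambda_q\omega=0$, and $\nu(wq)>\rho$ by (4).
- If $CU_w=\mathbb R^p$, then $\iota\omega$ is a nonzero multiple of the exterior product of a basis of $U_w\cap\ker C$. By (4), $\nu(wq)=\rho$, and $\Lambda_q\omega$ is a nonzero multiple of the exterior product of $\rho$ vectors spanning $U_{wq}$. These vectors form a basis, because $\dim U_{wq}=\nu(wq)$.

Write $\Lambda_{w'}$ for the composition of these maps along a word $w'$. Induction and (2) give

$$\Lambda_{w'}\omega\neq0\iff\nu(ww')=\rho.\tag{5}$$

Now apply the usual chain argument for nilpotent families of matrices. The spaces $W_j=\operatorname{span}\{\Lambda_{w'}\omega:|w'|\ge j\}$ satisfy

$$W_{j+1}=\sum_q\Lambda_qW_j\subseteq W_j.$$

Since $\rho<\nu^*$, Lemma 1 and (5) give $W_d=0$. If $W_{j+1}=W_j$, the chain is constant from there on, so $W_j=0$. The dimensions therefore decrease strictly until they reach zero, and $W_{\binom n\rho}=0$.

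By (2) and (5), at most $\binom n\rho$ prefixes of any word have nullity $\rho$. Let $D$ be the sum in (3). A word of length $D$ has $D+1$ prefixes, counting the empty one, so its nullity is $\nu^*$. The same then holds for all longer words, which proves $R(D)$. ∎

**Corollary 1.1 (Explicit Inverse).** *Let (1) be invertible with preview $d$. Put $w=\sigma(y_k)\cdots\sigma(y_{k+d})$. Let $\mathbf y_k$ stack $y_k,\dots,y_{k+d}$, and let $\mathcal O_wx_k+\mathcal G_w$ be the stacked zero-input response along the prescribed word $w$. Then*

$$u_k=\begin{bmatrix}I_p&0&\cdots&0\end{bmatrix}T_w^{+}\,(\mathbf y_k-\mathcal O_wx_k-\mathcal G_w),$$

*where $T_w^+$ is the pseudoinverse. Substitution into (1) gives the state equation of the inverse.*

*Proof.* The pseudoinverse recovers the stacked input up to an element of $\ker T_w$. The first block of that element is zero by $R(d)$. ∎

**Corollary 1.2 (Component Relative Degrees).** *In an invertible SISO system (1), every component has relative degree $\nu^*$. In particular, $d\le\sum_{\rho<\mu_c}\binom n\rho$.*

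*Proof.* The Toeplitz matrix $T_{q^t}$ has nullity $\min\{t,\mu_q\}$. This equals $\nu^*$ for all $t\ge d$. ∎

Thus equality of the component relative degrees, assumed as (A4) in [1], is necessary for invertibility in this class. For fixed $\mu_c$, the preview is at most polynomial in $n$.

## IV. Systems That Need Exponential Preview

The systems of this section have the form

$$y_{k+\mu}=u_k+u_{\pi(k)},\tag{6}$$

where $\pi$ is a partial map of $\mathbb Z$ determined by the switching. The second term is omitted where $\pi$ is undefined. Solving for $u_k$ means following the orbit of $k$ under $\pi$.

The orbit will advance only while the switching sequence spells out an increasing counter. Comparing the counter with its previous value takes two delay lines. To attain the base 2 in (3), each state of these lines must account for almost one bit of the counter.

### A. Comparing Two Digits

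Fix $m\geq2$ and a large even integer $h$. Put $H=h^2+1$, $L=H+h$, and $s=h^2/2$. Split $\{1,\dots,h^2\}$ into $h$ consecutive intervals of length $h$. A subset is *balanced* if it has $h/2$ elements in each interval.

A *route* $z$ is a pair of balanced sets $\{j_1<\dots<j_s\}$ and $\{i_1<\dots<i_s\}$. With $i_0=0$, $j_{s+1}=H$, and $i_{s+1}=L$, it defines two strictly increasing partial maps

$$\alpha_z(i_{t-1})=j_t,\qquad\beta_z(j_t)=i_t,\qquad1\le t\le s+1.$$

The map $\beta_z$ moves each point by less than $h$, except for the jump $H\mapsto L$, which has length exactly $h$. Order the routes lexicographically by $(j_1,-i_1,j_2,-i_2,\dots,j_s,-i_s)$.

The next lemma adapts the monotone matchings and ordering used for two-way automata by Kapoutsis [10] and by Martynova and Okhotin [11].

**Lemma 2 (Route Comparison).** *The orbit of $0$ under $\beta_{z'}\circ\alpha_z$ reaches $L$ if $z=z'$. If it reaches $L$, then $z\ge z'$.*

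*Proof.* For $z=z'$ the orbit is $i_0,i_1,\dots,i_{s+1}$. Otherwise, assume that it reaches $L$, and consider the first entry at which the routes differ.

If this entry is $j_t\ne j'_t$, the orbit reaches $i_{t-1}$, so $j_t$ lies in the domain of $\beta_{z'}$. It exceeds $j'_1,\dots,j'_{t-1}$, and therefore $j_t>j'_t$.

If the first difference is $i_t\neq i'_t$, the orbit reaches $i'_t$, which must lie in the domain of $\alpha_z$. It exceeds $i_0,\dots,i_{t-1}$, and therefore $i'_t>i_t$. In both cases $z>z'$. ∎

### B. A Counter in the Switching Sequence

Name the locations $0,\dots,m-1$, and consider the words

$$0^h\,1\,w_1\,1\,w_2\,1\cdots w_h\,1,\qquad|w_i|=h-1.$$

Each has length $L$, ends in 1, and contains $0^h$ only at its start. Hence distinct occurrences of such words never overlap, as in the synchronizing codes of [12]. Put

$$N=\left\lfloor\frac14\min\Big\{m^{h(h-1)},\ \binom h{h/2}^{2h}\Big\}\right\rfloor.\tag{7}$$

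Keep $2N$ routes, numbered $0,\dots,2N-1$ in increasing order. Keep $4N$ of the words as *codewords*. Label the codewords by the triples $(\epsilon,c,a)$, consisting of a parity $\epsilon\in\{0,1\}$, an outgoing carry $c\in\{0,1\}$, and a digit $0\le a<N$.

For a pair of labels $(\epsilon^-,c^-,a^-)$, $(\epsilon,c,a)$, define the incoming carry and the updated digit by

$$e=\begin{cases}c^-&\epsilon^-\ne\epsilon,\\1&\epsilon^-=\epsilon,\end{cases}\qquad a^+=a+e-Nc.$$

The pair is *admissible* if $0\le a^+<N$, and if $c^-=0$ whenever $\epsilon^-=\epsilon$. Equal parities thus mark the start of a number, and the preceding number may not overflow.

Fix an odd integer $\ell\ge5$ and a bi-infinite word. Say that a codeword *sits at* $b$ if it occupies the times $b+3L,\dots,b+4L-1$. This offset will make the system causal. Define partial maps $\alpha,\beta$ of $\mathbb Z$ from the following pieces.

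- If $(\epsilon,c,a)$ sits at $b+\ell L$, then $\alpha$ has the piece $b+i\mapsto b+\alpha_{N\epsilon+a}(i)$.
- If an admissible pair sits at $b-L$ and $b$, then $\beta$ has the piece $b+j\mapsto b+\beta_{N\epsilon+a^+}(j)$.

In each case $b$ is the *base* of the piece. Distinct pieces of either map have bases at least $L$ apart. Both maps are therefore well defined and strictly increasing. Set $\pi=\beta\circ\alpha$.

**Lemma 3 (Orbits).** *(i) For every bi-infinite word, every forward orbit of $\pi$ reaches a fixed point or a point where $\pi$ is undefined.*

*(ii) For some word, $0$ is not a value of $\pi$, and the orbit of $0$ contains $K=\ell L(N^\ell-1)$.*

*Proof.* (i) Orbits are monotone because $\pi$ is increasing. It suffices to exclude an orbit that visits infinitely many pieces of $\alpha$.

Suppose that $k$ is in the domain of the piece of $\alpha$ based at $b$, and that $\pi(k)$ is in the domain of another piece. Then $b+1\le\alpha(k)\le b+H$, whereas $\pi(k)\le b-h$ or $\pi(k)\ge b+L$. The only move of $\beta$ that can bridge this gap is the jump $b+H\mapsto b+L$. So $\beta$ has a piece based at $b$, and the next piece of $\alpha$ is based at $b+L$.

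After discarding an initial part, the orbit therefore passes through pieces based at $b+tL$ for all $t\ge0$. It enters each at its base, and $\beta$ has a piece with the same base. Let $(\epsilon_t,c_t,a_t)$ be the codeword sitting at $b+tL$. Consecutive pairs are admissible, and Lemma 2 gives

$$N\epsilon_{t+\ell}+a_{t+\ell}\ \ge\ N\epsilon_t+a_t+e_t-Nc_t.\tag{8}$$

Both $a_{t+\ell}$ and $a_t^+$ lie in $[0,N)$, so $\epsilon_{t+\ell}\ge\epsilon_t$. The parities are thus eventually $\ell$-periodic. They cannot alternate forever, because $\ell$ is odd. Call $t$ a *mark* if $\epsilon_{t-1}=\epsilon_t$, and take consecutive marks $t<t'$ within the periodic part.

Then $e_t=1$, $c_{t'-1}=0$, and $e_i=c_{i-1}$ for $t<i<t'$. Multiply (8) at index $i$ by $N^{i-t}$ and sum. The carries telescope, leaving

$$\sum_{i=t}^{t'-1}N^{i-t}a_{i+\ell}\ \ge\ 1+\sum_{i=t}^{t'-1}N^{i-t}a_i.$$

The same inequality holds after every shift by $\ell$. This is impossible, since all these sums lie in $[0,N^{t'-t})$.

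(ii) Write the numbers $0,1,\dots,N^\ell-1$ in succession, each with $\ell$ digits in base $N$, least significant first. Give the digits of each number the parities $0,1,0,\dots,0$ and the outgoing carries that arise when 1 is added to that number. Let these codewords sit at $0,L,2L,\dots$, let $(0,0,0)$ sit at $-L$, and use location 1 at all other times.

No piece of $\beta$ has a negative base, so $0$ is not a value of $\pi$. For $0\le t<\ell(N^\ell-1)$, the pair at $(t-1)L$ and $tL$ is admissible, and (8) holds with equality. By Lemma 2, the orbit passes from $tL$ to $(t+1)L$. ∎

### C. Realization

**Theorem 2 (Exponential Preview).** *Let $m\ge2$ and $1<\lambda<\sqrt{\min\{m,4\}}$. For every sufficiently large $n$, there is an invertible SISO system (1) with $n$ states, $m$ locations, and preview at least $\lambda^n$. Its matrices have entries in $\{0,1\}$, and the input-output map of every component is a pure delay of $\mu_g$ steps.*

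*Proof.* First, any filter whose output at time $k$ is

$$\sum_{t=1}^{6L}\varphi(q_{k-t}\cdots q_{k-1})\,u_{k-t},\qquad\varphi(\cdot)\in\{0,1\},\tag{9}$$

has a realization with at most $2m^{6L}$ states and a common output row. Use one state $x^w$ for each word with $1\le|w|\le6L$. In location $q$, set $x^q\leftarrow u$ and $x^{wq}\leftarrow x^w$, and set to zero the states whose words do not end in $q$. The output is $\sum_w\varphi(w)x^w$.

The value $\beta(j)$, and whether it is defined, depend only on the locations at times $j+L,\dots,j+4L$. Also $|\beta(j)-j|\le L$. Hence a filter (9) can output $\tilde u_j=u_{\beta(j)}$ at time $j+5L$, with $\tilde u_j=0$ where $\beta$ is undefined. Delay this signal by $(\ell-5)L$ steps, so that $\tilde u_j$ arrives at time $j+\ell L$.

Likewise, $\alpha(k)$ depends only on the locations at times $k+\ell L+L,\dots,k+\ell L+4L$, and $|\alpha(k)-k|\le L$. A second filter (9) can therefore output $\tilde u_{\alpha(k)}$ at time $k+\mu$, where $\mu=(\ell+5)L$.

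Adding a parallel delay line of length $\mu$ realizes (6), with entries in $\{0,1\}$ and at most

$$2\ell L+4m^{6L}\tag{10}$$

states. For zero initial state, (6) holds for all $k\in\mathbb Z$ if the input is extended to negative times by zero and the word is extended arbitrarily.

A constant word contains no codeword, so every component is a delay of $\mu$ steps. The coefficient at lag $\mu$ is 1 or 2 for every word. Thus $\mu_g=\mu$.

An infinite silent input satisfies $v_k+v_{\pi(k)}=0$ for all $k$. It vanishes at fixed points of $\pi$ and where $\pi$ is undefined. By Lemma 3(i) it vanishes everywhere, so the system is invertible by Lemma 1.

Now take the word of Lemma 3(ii). Put $v_{\pi^t(0)}=(-1)^t$ along the orbit from $0$ to $K$, and $v=0$ elsewhere. Since $\pi$ is injective and omits the value $0$, the response to $v$ is a single pulse $\pm1$ at time $K+\mu$. As $v_0=1$, the preview is at least $K+\mu\ge N^\ell$.

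Finally, $\binom h{h/2}\ge2^h/(h+1)$, so (7) gives $N^{1/(2L)}\to\sqrt{\min\{m,4\}}$ as $h\to\infty$. Fix $h$ with $N^{1/(2L)}>\lambda$. Given $n$, take the largest odd $\ell$ for which (10) is at most $n$, and add unused states. Then $\ell=n/(2L)-O(1)$, so $N^\ell\ge\lambda^n$ for large $n$. ∎

**Corollary 2.1 (Exact Growth Rate).** *For every fixed $m\ge4$, the largest preview of an invertible SISO system (1) with $n$ states and $m$ locations is $2^{n-o(n)}$.*

*Proof.* Combine Theorems 1 and 2. ∎

**Remark 1 (Truncation and Settling Time).** The distant samples in Theorem 2 are not negligible. Take a reference that follows the word of Lemma 3(ii) through the interiors of the cells. For the same initial state, changing only its sample at time $K+\mu$ by a small $\delta$ changes the required $u_0$ by $\pm\delta$. Yet the realization has no feedback loops among its states, so it comes to rest within $n$ steps under zero input. Settling time, the heuristic scale for reference padding in [1, Sec. IV-B], can thus be exponentially shorter than the preview outside the cases treated there.

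## V. Deciding Invertibility and Relative Degree

In this section the matrices are rational. By Lemma 1, the shapes of the cells do not affect invertibility. Write $[g]$ for the integer with binary expansion $g$. Both reductions represent strings by integers in the manner of Paterson [13].

### A. Invertibility

The class coNEXP consists of the problems whose negative instances can be recognized in nondeterministic exponential time.

**Theorem 3 (Complexity of Invertibility).** *Deciding whether a system (1) is invertible is coNEXP-complete. Hardness holds for SISO systems in which $\mu_g=\mu_c$ is finite and given.*

*Proof.* By Theorem 1, noninvertibility is witnessed by a word $qw$ of length $2^n$ with $\nu(qw)\ne\nu(w)$. The two matrices have exponential size and bit length, so their ranks can be computed in exponential time. This proves membership.

*The source problem.* The standard reduction to the modified Post correspondence problem [14, Sec. 8.5] also applies to nondeterministic machines. From a machine and an input, it produces in polynomial time pairs of binary strings $(g_i,g_i')$, $0\le i\le s$. A *match*

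$$g_0g_{i_1}\cdots g_{i_t}=g'_0g'_{i_1}\cdots g'_{i_t},\qquad i_1,\dots,i_t\ge1,$$

exists exactly when the machine accepts. An accepting computation gives a match with $t$ at most quadratic in the sum of its length and the input length.

For a NEXP machine, there is consequently a polynomially bounded $c\ge1$ such that either a match with $t\le2^c$ exists, or no match exists. Add a pair of empty strings, so that matches can be padded to any greater length.

*A clock.* A location will consist of an index $i\geq1$ and a clock symbol from $\{0,1,\#\}$. A *frame* is a string of $c+1$ clock symbols containing exactly one $\#$. The frame $\#1^c$ has no successor. The successor of any other frame is obtained by moving its first symbol to the end. That symbol is complemented if it is a bit and all bits between it and $\#$ are ones.

In $c+1$ steps, this rule turns $\#$ followed by the binary expansion of $a<2^c-1$ into $\#$ followed by that of $a+1$. Every frame reaches one that begins with $\#$. Hence all chains of successors are finite and have no repetitions. The chain from $\#0^c$ to $\#1^c$ has at least $2^c$ steps.

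*The system.* Put $\mu=c+3$, and let $\theta_k$ be the string of clock symbols at times $k+1,\dots,k+c+1$. Set $\phi_k=1$ if $\theta_k$ is a frame with successor $\theta_{k+1}$, and $\phi_k=0$ otherwise. For $j<k$ with $\theta_j=\#0^c$ and $\theta_k=\#1^c$, set

$$\psi_{kj}=1+[1g]-[1g'].$$

Here $g$ and $g'$ are the concatenations that begin with $g_0$ and $g'_0$ and follow the indices at times $j,\dots,k+\mu-1$. In all other cases set $\psi_{kj}=0$. Note that $\psi_{kj}=1$ only if these indices form a match. Consider

$$y_{k+\mu}=u_k-\phi_ku_{k+1}-\sum_{j<k}\psi_{kj}u_j.\tag{11}$$

To realize (11), observe that a coefficient function $f(q_1\cdots q_t)=\gamma M_{q_t}\cdots M_{q_1}b$ is realized by $A_q=M_q$, $B_q=M_qb$, and $C=\gamma$. Such functions are closed under sums and products, through direct sums and Kronecker products. They include the indicator of the language of an unambiguous finite automaton, with one coordinate per automaton state.

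The three terms of (11) involve the following languages:

- words of length $\mu$;
- words of length $c+2$ whose clock symbols are a frame followed by the symbol that its successor appends;
- words whose clock symbols, after deletion of the first and last, begin with $\#0^c$ and end with $\#1^c$.

Each has an unambiguous automaton with $O(c)$ states. The factor $1+[1g]-[1g']$ needs the three coordinates $(1,[1g],[1g'])$, since $[1gg_i]=2^{|g_i|}[1g]+[g_i]$. A realization can therefore be constructed in polynomial time.

The coefficient at lag $\mu$ is always 1, and $\phi$ vanishes on constant words. Hence $\mu_g=\mu_c=\mu$.

*Correctness.* Suppose that no match exists. Let $v$ be a nonzero infinite silent input, with first nonzero entry $v_j$. Let $k\ge j$ be the first index with $\phi_k=0$. For $j\le i<k$, the frame $\theta_i$ is not $\#1^c$, so (11) gives $v_{i+1}=v_i$. Equation (11) at $k$ becomes

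$$\Big(1-\sum_{j\le i<k}\psi_{ki}\Big)v_j=0.$$

Frames do not repeat in a chain, so at most one summand is nonzero, and that summand is not 1. This contradiction shows that the system is invertible.

Suppose instead that a match exists. Let $\theta_0,\dots,\theta_k$ be the chain from $\#0^c$ to $\#1^c$. Use the clock symbol $\#$ at time 0 and after time $k+c+1$. Then $\phi_{-1}=0$, and $\phi_i=0$ for all $i\ge k$. Let the indices at times $0,\dots,k+\mu-1$ spell a padded match.

The choice $v_0=\dots=v_k=1$ makes all outputs through time $k+\mu$ vanish. Each later equation (11) can be solved for its own $v_i$. This gives a nonzero infinite silent input, so the system is not invertible. ∎

### B. Global Dynamical Relative Degree

Finiteness of $\mu_g$ asks for a length at which all words have nonzero weight. The corresponding question for languages is NEXP-complete for nondeterministic finite automata and undecidable for pushdown automata [15].

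The next proof uses the undecidability of the infinite Post correspondence problem [16]. Given finitely many pairs $(g_i,g'_i)$ of nonempty binary strings, no algorithm decides whether $g_{i_1}g_{i_2}\cdots=g'_{i_1}g'_{i_2}\cdots$ for some infinite index sequence.

**Theorem 4 (Undecidability of Finite $\mu_g$).** *Finiteness of $\mu_g$ is undecidable for invertible SISO systems (1) with ten states, $\mu_c=3$, and preview at most four. The number of locations is part of the input.*

*Proof.* Take an instance of the infinite correspondence problem, and let $\kappa$ exceed the lengths of all its strings. The locations are the triples $q=(i,a,a')$, where $a,a'$ are binary strings with $|g_ia|=|g'_ia'|=\kappa$. A word of $t$ locations defines two strings of length $\kappa t$:

$$\Gamma=g_{i_1}\cdots g_{i_t}\,a_t\cdots a_1,\qquad\Gamma'=g'_{i_1}\cdots g'_{i_t}\,a'_t\cdots a'_1.$$

Some word of length $t$ has $\Gamma=\Gamma'$ exactly when, for some indices, one of $g_{i_1}\cdots g_{i_t}$ and $g'_{i_1}\cdots g'_{i_t}$ is a prefix of the other. Necessity is clear. For sufficiency, extend both to a common string of length $\kappa t$, and cut the two remainders into pieces of the required lengths. By König's lemma, such words exist for every $t$ if and only if the instance has an infinite solution.

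Let $M_q$ act on $(P,P',Y,Z)\in\mathbb R^4$ by the simultaneous updates

$$\begin{aligned}P&\leftarrow2^{|a|}P,&Y&\leftarrow2^\kappa Y+2^{|a|}[g_i]P-2^{|a'|}[g'_i]P',\\P'&\leftarrow2^{|a'|}P',&Z&\leftarrow Z+[a]P-[a']P'.\end{aligned}$$

Start from $b=(1,1,0,0)^T$. By induction, after $t$ steps $P=2^{|a_t\cdots a_1|}$, $P'=2^{|a'_t\cdots a'_1|}$, and

$$Y=[g_{i_1}\cdots g_{i_t}]P-[g'_{i_1}\cdots g'_{i_t}]P',\qquad Z=[a_t\cdots a_1]-[a'_t\cdots a'_1].$$

With $\gamma=(0,0,1,1)$, it follows that

$$\gamma M_{q_t}\cdots M_{q_1}b=[\Gamma]-[\Gamma'].\tag{12}$$

Fix one location $q^*$, and let $\chi_k$ be the indicator of $q_k=q^*$. Use three states to store $u_{k-1},u_{k-2},u_{k-3}$, and seven more with

$$\eta^1_{k+1}=\chi_k(u_k-u_{k-1}),\qquad\eta^2_{k+1}=(1-\chi_k)\eta^1_k,\qquad\eta^3_{k+1}=\eta^2_k,$$

$$\zeta_{k+1}=M_{q_k}\zeta_k+bu_{k-3},\qquad y_k=u_{k-3}+\eta^2_k-\eta^3_k+\gamma\zeta_k.$$

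Let $\tau$ exchange $k$ and $k+1$ whenever $q_{k+1}=q^*\ne q_{k+2}$, and fix all other times. These exchanges are disjoint. From zero initial state,

$$y_{k+3}=u_{\tau(k)}+\gamma\zeta_{k+3}.$$

Since $\gamma b=0$, the last term involves only lags of at least five. Thus $y_{\tau(0)+3}=u_0$, where $\tau(0)\le1$. This proves $R(4)$, so the system is invertible with preview at most four.

Constant words produce no exchanges, so $\mu_c=3$, and the coefficients at lags 1, 2, and 4 vanish on them. The coefficient at lag 3 vanishes at an exchange. The coefficient at lag $4+t$, $t\ge1$, is (12) evaluated on the last $t$ locations. Hence $\mu_g$ is infinite exactly when the instance has an infinite solution. ∎

**Remark 2 (A Bound That Cannot Be Computed).** For fixed $n$ and $m$, the finite values of $\mu_g$ are bounded. Indeed, $\mu_g$ is the first $t$ at which $\prod_{|w|=t}f(w)$ is nonzero. These products are polynomials in the matrix entries, and by Hilbert's basis theorem finitely many of them generate the ideal of all of them. However, already for $n=10$ no computable function of $m$ is such a bound. Otherwise, checking all words up to that length would contradict Theorem 4.

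**Remark 3 (Relative Degree and Invertibility).** Theorem 3 produces noninvertible systems with finite $\mu_g$, and Theorem 4 produces invertible systems with infinite $\mu_g$. Finiteness of $\mu_g$ is therefore neither sufficient nor necessary for invertibility. Corollary 1.1 does not require knowing it.

## VI. Conclusion

For square, strictly proper PWA systems with time-invariant components, a common output function, and output-based switching, invertibility always yields an explicit inverse with preview below $2^n$. The exponential rate is attained by SISO systems with four locations. Invertibility in this class is coNEXP-complete, whereas finiteness of the global dynamical relative degree is undecidable.

Several questions remain. For two and three locations, the base of the worst-case growth is only shown to lie in $[\sqrt2,2]$ and $[\sqrt3,2]$, respectively. The freezing principle is unavailable when switching depends on states that the output does not reveal. Finally, the inverse of Corollary 1.1 may be unstable, and this article does not address the construction of bounded inputs in that case.
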